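# Bernoulli Random Forests: How Wide the Gap to Breiman's Forests Can Be

Claude

*Autonomous unpublished manuscript*

## Abstract

Bernoulli random forests (BRF) obtain consistency by letting two coins, with success probabilities $p_1$ and $p_2$, replace some greedy decisions by random ones. For small probabilities, one expects BRF to behave almost like Breiman's forests. In this paper, we show that in the worst case the gap instead widens as $p=p_1p_2$ decreases. We consider binary classification with attributes uniform on $[0,1]^D$ and fixed $D\ge 9$. We construct a family of distributions on which Breiman's forests reach vanishing risk from $n_0\to\infty$ points. On the same family, BRF with fixed $p>0$ has risk above a positive constant, depending on $D$, at every sample size from $n_0$ to $n_0^{cD/p}$. Here $c>0$ is absolute, and the leaf size and the number of trees are arbitrary. The exponent has the right order. For uniform attributes and a suitable leaf size, $n_0^{300D/p}$ points always bring the excess risk of BRF below twice that of a Breiman forest with $n_0$ points and at most $n_0$ trees, plus a vanishing term. In particular, BRF can be worse than both the greedy and the purely random forest between which it interpolates.

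## 1 Introduction

Random forests [Breiman, 2001] grow many greedy decision trees and let them vote. They perform very well, but their data-dependent splits are hard to analyze. Several variants therefore randomize the splits to obtain consistency, at a visible cost in accuracy [Biau *et al.*, 2008; Biau, 2012; Denil *et al.*, 2014].

Bernoulli random forests [Wang *et al.*, 2016; 2018] were designed to remove this cost. One coin occasionally reduces the candidate attributes to a single random one, and another occasionally makes the splitting point random. The authors prove a consistency theorem and report accuracies close to Breiman's. They regard BRF as near Breiman's forests for small $p_1,p_2$ and near purely random forests for large ones, and they attribute the remaining gap to the partitioning of the data points. Later work proposed related randomizations [Li *et al.*, 2019] and studied strong consistency [Chen and Wang, 2023].

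A natural improvement would be a theorem that BRF with small $p_1,p_2$ is never much worse than Breiman's forests. We show that no such theorem holds. In our example, most attributes carry a weak signal that is useless for classification, and each of them also carries a shield. As long as the shield is present, greedy cuts only shave thin slices off that attribute. A random cut can remove the shield, after which the greedy cuts spend the sample on the useless signal. Only the fully random cuts, a fraction $p_1p_2/D$ per attribute, then make real progress.

Our contribution has three parts, all for uniform attributes and two classes. Write $p=p_1p_2$.

1. For $D\ge9$, we give a family on which Breiman's forests succeed with $N^6$ points, while BRF fails up to $N^{c_0D/p}$ points for each fixed $p>0$ (Theorem 1).
2. We show that an exponent of order $D/p$ always suffices, up to a factor of two in the excess risk (Theorem 2).
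3. We deduce that BRF can be worse than both of its endpoints, and that letting $p$ decay like a small power of $1/n$ does not close the gap (Section 4).

## 2 The Forests and the Example

Throughout, $X$ is uniform on $[0,1]^D$ with $D\ge9$, $Y\in\{0,1\}$, and $\eta(x)=\mathbb P(Y=1\mid X=x)$. We write $\mu$ for volume and $q=\lfloor\sqrt D\rfloor\ge3$.

### 2.1 Data point partitioning

Each BRF tree divides the $n$ independent data points at random into $\lfloor Ratio\cdot n\rfloor$ *structure points* and the remaining *estimation points*, where $Ratio\in(0,1)$ is fixed. The leaf size $k\ge1$ is at most the number of estimation points. A cut of a node is *admissible* if each child receives at least $k$ estimation points.

### 2.2 Tree construction

A node with no admissible cut is a leaf. Any other node is split by the following *round*.

1. With probability $p_1$, one candidate attribute is drawn uniformly. Otherwise $q$ candidates are drawn without replacement.
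2. Each candidate proposes a cut. With probability $p_2$ the proposal is *random*, that is, uniform on that side of the node. Otherwise it is *greedy*, that is, an admissible cut with the largest Gini decrease on the structure points.
3. The admissible proposal with the largest Gini decrease wins.

Ties are broken arbitrarily, and the second coin may be tossed once per round or once per candidate. Wang *et al.* do not specify what happens when no proposal is admissible, and we then repeat the round. A round with a single candidate and a random proposal is *blind*. Each attribute receives a blind round with probability $p/D$.

In a Breiman tree, $p_1=p_2=0$, and a bootstrap sample of size $n$ serves as both structure and estimation points. A node becomes a leaf when it is pure or has no admissible proposal. Breiman's original choice is $k=1$.

### 2.3 Prediction

A leaf predicts the majority label of its estimation points, and a forest takes the majority vote of $M\ge1$ trees. The risk of a classifier $g$ is $L(g)=\mathbb P(g(X)\ne Y)$, and $L^*$ is the Bayes risk.

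### 2.4 The example

Fix $\alpha\in(0,1/2)$. For a large integer $N$, put

$$\nu=N^{-0.01},\qquad \tau=N^{-1.1},\qquad \delta=N^{-0.6},\qquad J=\lceil N^{0.1}\rceil .$$

The *bands* $b$, the *decoy signal* $w$ and the *shield* $h$ are

$$b(t)=\mathbb I\{Nt-\lfloor Nt\rfloor<\alpha\},\qquad w(t)=\delta\sum_{i=1}^J\cos(2\pi2^it),\qquad h(t)=\frac{\nu}{2D}\cos\frac{2\pi t}{\tau}\;\mathbb I\{t\le\nu\}.$$

The distribution $P_N$ is given by

$$\eta(x)=\nu+(1-2\nu)\,b(x_1)b(x_2)+\sum_{j=3}^D\big(w(x_j)+h(x_j)\big).\tag{1}$$

We call attributes 1 and 2 *targets* and the others *decoys*. Any set of $q$ candidates contains a decoy.

For large $N$, the sum in (1) is at most $\nu$ in absolute value. Hence $\eta\in[1-2\nu,1]$ on $S=\{x:b(x_1)b(x_2)=1\}$, and $\eta\in[0,2\nu]$ elsewhere. The Bayes classifier is the indicator of $S$, we have $L^*\le2\nu$, and the constant classifier $0$ has risk $\alpha^2+o(1)$.

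## 3 The Gap

We first collect four lemmas, and then prove the lower bound and the matching upper bound. The constants $C,c>0$ may depend on $D$, $Ratio$ and $\alpha$. Constants $C_i,c_i$ with a subscript are absolute. In statements about $P_N$, the integer $N$ is sufficiently large.

### 3.1 Preliminaries

**Definition 1.** *Let a cut divide a box into $A'$ and $A''$, and let $u\le1/2$ be the share of the volume in the smaller child. The score of the cut is*

$$Z=\sqrt{u(1-u)}\;\big|\mathbb P(Y=1\mid A')-\mathbb P(Y=1\mid A'')\big|.$$

*The empirical score $\hat Z$ is the same quantity for the empirical law of the structure points, and is $0$ if a child has none.*

The Gini decrease equals $2\hat Z^2$, and $Z^2\le u$.

For a function $f$ on an interval $I$ of length $\ell$, let $\Phi_f$ be an antiderivative of $f$ minus its chord over $I$. The one-dimensional score of a cut at $t$ is

$$Z_f(t)=\frac{|\Phi_f(t)|}{\ell\sqrt{u(1-u)}}.$$

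It is a seminorm in $f$ and vanishes on constants. Let $\beta_1,\beta_2$ be the means of $b$ on the two target sides of a box. Under $P_N$,

$$Z=(1-2\nu)\beta_{3-j}Z_b\ \text{ on target } j,\qquad Z=Z_{w+h}\ \text{ on a decoy}.\tag{2}$$

We use the relative Vapnik–Chervonenkis inequalities [Boucheron *et al.*, 2005, Theorem 5.1]. Suppose a class of events picks out at most $\mathcal S$ subsets from any $2m$ points. Let $\hat P$ be the empirical law of $m$ independent draws from $P$, and put $\varepsilon=\log(4m\mathcal S)/m$. With probability at least $1-2/m$, every event $E$ in the class satisfies

$$P(E)-\hat P(E)\le2\sqrt{P(E)\varepsilon},\qquad \hat P(E)-P(E)\le2\sqrt{\hat P(E)\varepsilon}.\tag{3}$$

**Lemma 1.** *Let $\hat P$ be the empirical law of the structure points, the estimation points, or a bootstrap sample. With probability at least $1-C/n$, the following hold for all boxes $A$, with $e_A=\log n/(n\mu(A))$.*

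*(a) For $E=\{X\in A\}$ and $E=\{X\in A,Y=y\}$,*
$$|\hat P(E)-P(E)|\le C\big(\sqrt{P(E)\log n/n}+\log n/n\big).$$

*(b) If $\hat P(A)>0$, the empirical label mean in $A$ is within $C\sqrt{e_A}$ of $\mathbb P(Y=1\mid A)$.*

*(c) Every cut of $A$ has $|\hat Z-Z|\le C\sqrt{e_A}$.*

*Proof.* These events have finite VC dimension, so (a) follows from (3). For the bootstrap, apply (3) twice, the second time conditionally on the data. Parts (b) and (c) are trivial unless $e_A$ is small, and then (b) follows from (a) by division.

For (c), let $C'$ be a large constant. If $u\le C'e_A$, the empirical share of the smaller child is also $O(e_A)$, so both scores are $O(\sqrt{e_A})$. Otherwise, the counts in both children have relative error $O(\sqrt{e_A/u})$, and their label means have absolute error of the same order. Multiplying by $\sqrt{u(1-u)}$ gives (c). □

We call a sample with these properties *typical*. Because they hold for all boxes at once, we can fix a typical sample and work only with the internal randomness of the tree.

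**Lemma 2.** *Suppose that on $I=[t_0,t_0+\ell]$ the range of an antiderivative $F$ of $f$ has length $\omega$.*

*(a) $Z_f(t)\le\sqrt2\,\omega/(\ell\sqrt u)$ for all $t$.*

*(b) Suppose that $\omega>0$, $\ell\ge8\lambda$, and $F$ attains both of its extremes on $[t_0+\lambda,t_0+2\lambda]$. Then $\max Z_f\ge\omega/(6\sqrt{\lambda\ell})$, and every $t$ with $Z_f(t)\ge\frac12\max Z_f$ lies within $288\lambda$ of an end of $I$.*

*(c) If $b$ has mean $\beta$ on $I\subset[0,1]$, then $\max Z_b\ge c\,\beta(1-\beta)N^{-1/2}$.*

*Proof.* Both $F$ and its chord take values in the range of $F$. Hence $|\Phi_f|\le\omega$, which gives (a).

For (b), some $t\in[t_0+\lambda,t_0+2\lambda]$ has $|F(t)-F(t_0)|\ge\omega/2$. The chord changes by at most $\omega/4$ between $t_0$ and $t$. Hence $Z_f(t)\ge(\omega/4)/\sqrt{2\lambda\ell}$, which gives the first claim. Comparing $\omega/(12\sqrt{\lambda\ell})$ with (a) gives $u\ell\le288\lambda$.

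For (c), if $\ell\ge8/N$, apply (b) to $b-\alpha$ with $\lambda=1/N$ and $\omega=\alpha(1-\alpha)/N$. Otherwise $I$ meets at most nine intervals on which $b=1$, and one of them has length at least $\beta\ell/9$ inside $I$. Across it, $\Phi_b$ changes by at least $\beta(1-\beta)\ell/9$. So $Z_b\ge\beta(1-\beta)/9$ at one of its ends. □

Thus greedy cuts on the bands or on the shield fall near an end of the side. The decoy signal behaves in the opposite way, at every scale.

**Lemma 3.** *There are $C_1>0$ and $c_1\in(0,1]$ such that the following hold on every interval $I\subset[0,1]$ of length $\ell$.*

*(a) $Z_w(t)\le C_1\delta u^{1/4}$ for all $t$.*

*(b) If $\theta\ell\ge2^{-J}$, the fraction of $t\in I$ with $Z_w(t)\le\theta\delta$ is at most $C_1\theta^{c_1}$.*

*Proof.* For $f(t)=\cos(\phi t)$ we have $|\Phi_f|\le\min(\phi\ell^2u,\ 2\ell u,\ 2/\phi)$. This is at most $(\phi\ell)\ell u$ when $\phi\ell\le1$, and at most $2\ell u^{3/4}(\phi\ell)^{-1/4}$ otherwise. Summing over $\phi=2\pi2^i$ gives

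$$|\Phi_w(t)|\le C_2\,\delta\,\ell\,u^{3/4},\tag{4}$$

which proves (a).

Let $W(t)=\delta\sum_{i=1}^J\sin(2\pi2^it)/(2\pi2^i)$. We claim that for every affine $\psi$ and every interval $I'\subset[0,1]$ of length $\ell'\ge2^{3-J}$,

$$\sup_{I'}|W-\psi|\ge\delta\ell'/80.\tag{5}$$

Choose $i$ with $\ell'/8<2^{-i}\le\ell'/4$, and take the sixth finite difference with step $2^{-i-1}$. It annihilates $\psi$ and all terms of index above $i$, and it multiplies the amplitude of term $i$ by $2^6$. Term $i-m$ has $2^m$ times the amplitude of term $i$, and is multiplied by $(2\sin(\pi2^{-m-1}))^6\le2^62^{-3m}$. The lower terms therefore contribute at most $\sum_{m\ge1}4^{-m}=1/3$ of the amplitude of term $i$.

The base point can traverse a full period $2^{-i}$ while all seven evaluation points stay in $I'$. So the sixth difference reaches $2^6\delta2^{-i}/(3\pi)$ in absolute value. It is at most $2^6\sup_{I'}|W-\psi|$, and (5) follows.

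Now let $E=\{t\in I:|\Phi_w(t)|\le\theta\delta\ell\}$, which contains the set in (b). Fix an integer $K\ge\max(4,800C_2)$. Divide an interval $I'\subset I$ of length $\ell'\ge400\theta\ell$ into $K$ equal parts, and suppose that every part meets $E$. Then each point in the middle half of $I'$ lies between two points of $E$ that are at most $2\ell'/K$ apart. Applying (4) between these two points gives

$$|\Phi_w|\le\theta\delta\ell+2C_2\delta\ell'/K\le\delta\ell'/200$$

on the middle half. This contradicts (5), so some part misses $E$.

Start from $I$ and repeat this argument on the remaining parts until their length falls below $400\theta\ell$. The fraction of $I$ covered by $E$ is then at most $(400\theta)^{c_1}$, where $c_1=-\log(1-1/K)/\log K$. □

The last lemma is needed only for very small leaves. It counts partitions in the manner of Lugosi and Nobel [1996].

**Lemma 4.** *Let $\alpha\le1/D$, and let $\hat\mu$ be the empirical law of $m$ uniform points. With probability tending to one as $m\to\infty$, every union $U$ of at most $r=\lceil2\alpha^2m\rceil$ leaves of any axis-parallel binary tree satisfies*

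$$\mu(U)\le2\hat\mu(U)+C_3D\alpha^2\log(1/\alpha).$$

*Proof.* The paths to the chosen leaves have at most $r-1$ branching nodes and $2r-1$ unbranched stretches. Each stretch leads from a box to a sub-box, so it can be replaced by $2D$ cuts. Hence $U$ is a union of leaves of a tree with $s=5Dr$ cuts, some possibly trivial.

The subset that $U$ picks out from $2m$ points is determined by the shape of this tree, its attributes, the number of points in each leaf, and the choice of leaves. Therefore

$$\mathcal S\le4^sD^s\binom{2m+s}{s}2^{s+1}\le2\big(8e(D+\alpha^{-2})\big)^s .$$

By (3), $\mu(U)\le2\hat\mu(U)+4\varepsilon$, and the claim follows. □

### 3.2 Separation theorem

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Fix $D\ge9$, $Ratio$ and $\alpha\in(0,1/2)$, and draw $n$ points from $P_N$, where $N\le n\le\exp(N^{c_0})$. The following hold as $N\to\infty$, uniformly in the remaining parameters, including $M$.*

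*(a) If $n\ge kN^6$, Breiman's forest has expected risk $o(1)$. So does BRF with $p_1=p_2=0$.*

*(b) If $p=p_1p_2\ge N^{-c_0}$ and $n\le N^{c_0D/p}$, then BRF has expected risk at least $\alpha^2-o(1)$ for every $k\ge(\log n)^2$. If also $\alpha\le\alpha_0(D)$, for a positive constant $\alpha_0(D)$, its expected risk is at least $\alpha^2/2$ for every $k\ge1$.*

We take $c_0\le0.001$, and impose two more absolute upper bounds on it in Lemma 5. The sample of a given tree is typical with probability $1-o(1)$, and we condition on such a sample.

Call a node *large* if $n\mu(A)\ge kN^{1.3}$. Since $\log n\le N^{0.001}$, Lemma 1 gives two facts about a large node.

- **(F1)** Every cut has $|\hat Z-Z|\le N^{-0.64}$.
- **(F2)** Every cut with $u\ge N^{-1.24}$ is admissible. In particular, every cut with $Z\ge N^{-0.62}$ is admissible.

Consequently, if the best score on an attribute is at least $N^{-0.62}$, a greedy proposal on it comes within $2N^{-0.64}$ of that score. The winner of the round scores at least that best score minus $2N^{-0.64}$.

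*Proof of Theorem 1(a).* Call a node *regular* if it satisfies three conditions:

- (i) $\beta_1\beta_2\in[\nu,1-\nu]$;
- (ii) both target sides have length at least $N^{-2.25}$;
- (iii) every decoy side contains $[\nu/2,1-\nu/2]$.

The root is regular. A node satisfying (ii) and (iii) has volume at least $N^{-4.7}$, so it is large.

Firstly, we describe the cut of a regular node. On a decoy, Lemma 2(b) with $\lambda=\tau$ and $\omega=\nu\tau/(2\pi D)$ gives $\max Z_h\ge cN^{-0.56}$. Lemma 3(a) gives $Z_w\le C_1N^{-0.6}$. A greedy proposal on a decoy thus has $Z_h\ge\frac12\max Z_h$, so it lies within $288\tau$ of an end. Since some candidate is a decoy, the node is split and the winner has $Z\ge cN^{-0.56}$.

By (i), some target $j$ has $1-\beta_j\ge\nu/2$. By (2) and Lemma 2(c), its best score is at least $c\beta_1\beta_2(1-\beta_j)N^{-1/2}\ge cN^{-0.52}$. This target is a candidate with probability at least $1/D$, and then the winner has $Z\ge cN^{-0.52}$.

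Secondly, we follow the path $A_0,A_1,\dots$ of an independent test point $X$, up to the first time $\sigma$ at which the node is not regular. The values $\mathbb P(Y=1\mid A_t)$ form a martingale in $[0,1]$. Given a cut, the next increment has variance $Z^2$. Hence $cN^{-1.04}\,\mathbb E\sigma\le1/4$.

It follows that, with probability $1-o(1)$:

- $\sigma\le N^{1.05}$;
- every decoy coordinate of $X$ lies in $[\nu,1-\nu]$;
- $X_1$ and $X_2$ are at distance at least $N^{-1.1}$ from all jumps of $b$.

On this event, each end of a decoy side moves by at most $288\tau N^{1.05}<\nu/2$ in total. So $A_\sigma$ satisfies (iii).

A target side is cut only when the score is positive. The side then contains a jump of $b$, so its length is at least $N^{-1.1}$. The child keeps a fraction $u\ge Z^2\ge cN^{-1.12}$ of it, so $A_\sigma$ satisfies (ii). Therefore $A_\sigma$ is large and violates (i).

Finally, let $A$ be any large node that violates (i). Some label $y$ has $\mathbb P(Y\ne y\mid A)\le3\nu$. By Lemma 1(a), at most $C\nu n\mu(A)$ estimation points in $A$ carry the other label. The leaves below $A$ that do not predict $y$ contain at most twice that many points.

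A leaf with $m\ge1$ estimation points has volume at most $Cm\log n/n$, again by Lemma 1(a). Those leaves therefore fill at most a fraction $C\nu\log n=o(1)$ of $A$. The possible nodes $A_\sigma$ of a tree are disjoint, so the tree has expected risk $o(1)$. A forest errs only when at least half of its trees do, so its expected risk is at most twice as large. □

For part (b), the key fact is that BRF exhausts its sample while both target sides are still long. We state it as Lemma 5 below and use it first.

*Proof of Theorem 1(b).* On each path of a tree, take the first node that is not large. These nodes partition the cube. Call one of them *wide* if both of its target sides have length at least $N^{-0.1}$. By Lemma 5 and Fubini's theorem, the wide nodes have expected total volume $1-o(1)$.

Call a leaf *narrow* if both of its target sides are shorter than $N^{-0.9}$. A wide node contains at most $CkN^{1.3}$ estimation points, and hence at most $CN^{1.3}$ leaves. Each narrow leaf fills at most a fraction $N^{-1.6}$ of it. So the narrow leaves of the tree have expected total volume $o(1)$.

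Any other leaf spans at least $N^{0.1}$ periods of $b$ along some target. Therefore $S$ fills at most a fraction $\alpha'=\alpha(1+N^{-0.1})$ of it.

Let $U$ be the union of the leaves that predict 1. Suppose first that $k\ge(\log n)^2$. Every leaf then has volume at least $ck/n$. By Lemma 1(b), a leaf that is not narrow has empirical label mean at most $\alpha'+2\nu+o(1)<1/2$. Hence $\mathbb E\mu(U\cap S)=o(1)$.

For general $k$, at most $2\alpha^2m$ of the $m$ estimation points have label 1. Thus $U$ consists of at most $2\alpha^2m$ leaves and contains at most $4\alpha^2m$ of these points. For $\alpha\le1/D$, Lemma 4 gives

$$\mathbb E\mu(U\cap S)\le\alpha'\alpha^2\big(8+C_3D\log(1/\alpha)\big)+o(1).$$

This is at most $\alpha^2/8+o(1)$ when $\alpha\le\alpha_0(D)$, for a sufficiently small $\alpha_0(D)$.

The forest predicts 1 only where at least half of its trees do. Its expected risk is therefore at least $(1-2\nu)\big(\alpha^2-2\,\mathbb E\mu(U\cap S)\big)$, which gives both claims. □

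**Lemma 5.** *Assume the conditions of Theorem 1(b), fix a typical sample, and let $\gamma=(\log N)^{-1/2}$. Uniformly in $x\in[\gamma,1-\gamma]^D$, with probability $1-o(1)$ the first node on the path of $x$ that is not large has both target sides of length at least $N^{-0.1}$.*

*Proof.* Follow the node containing $x$ round by round. Track the four distances from $x_1$ and $x_2$ to the ends of their sides. Call a round *live* if, at its start and at all earlier times, the node is large and all four distances are at least $N^{-0.1}$. Put

$$T=\lceil0.02(D/p)\log N\rceil\le CN^{c_0}\log N .$$

We consider only the first $2T$ rounds. Lemma 3(b) applies to every side of a large node for $\theta\ge N^{-0.02}$, because such a side has length at least $1/n\ge\exp(-N^{0.001})$.

*Step 1: random proposals on a target win only in blind rounds.* Consider a live round with $q$ candidates, and fix a decoy among them. Its side either misses $[0,\nu)$, so that $Z_h=0$, or has length at least $\gamma/2$. In both cases, Lemma 2(a) gives $Z_h\le N^{-0.7}$ whenever $u\ge N^{-0.4}$.

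By Lemma 3(b) with $\theta=2N^{-0.02}$, all but a fraction $CN^{-0.02c_1}$ of the cuts on this side have $Z\ge N^{-0.62}$. Whether random or greedy, the proposal of this decoy is therefore admissible with

$$\hat Z\ge N^{-0.62}-N^{-0.64},$$

except with probability $CN^{-0.02c_1}$.

A random proposal on a target has $u\ge N^{-0.4}$, except with probability $2N^{-0.4}$. Lemma 2(a) then gives $Z\le N^{-0.7}$. So it has $\hat Z\le2N^{-0.64}$, and it loses.

Take $c_0\le c_1/100$. By a union bound, with probability $1-o(1)$ no random proposal on a target wins a live round with $q$ candidates.

*Step 2: greedy proposals on a target are end cuts.* In a live round, $\beta_1,\beta_2\ge\alpha/2$. By (2) and Lemma 2(b), the best score on either target is at least $cN^{-1/2}$. A greedy proposal attains at least half of it, so it lies within $288/N$ of an end.

*Step 3: the four distances stay above $N^{-0.1}$.* Fix one of them, say from $x_j$ to a given end. Suppose round $t$ is live and blind on attribute $j$, and its proposal falls between $x_j$ and that end. Let $V_t$ be the factor by which this cut would shrink the distance. In all other cases let $V_t=1$.

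Given the past, the first case has probability at most $p/D$, and $V_t$ is then uniform on $(0,1)$. Hence

$$\mathbb E\prod_{t\le2T}V_t^{-1/2}\le(1+p/D)^{2T}\le2N^{0.04}.$$

By Markov's inequality, $\prod_tV_t\ge N^{-0.09}$ with probability $1-o(1)$. By Steps 1 and 2, every other cut in a live round reduces the distance by at most $288/N$. So after each live round the distance is at least

$$\gamma N^{-0.09}-576T/N>N^{-0.1}.$$

It remains to show that, with probability $1-o(1)$, not all $2T$ rounds are live.

*Step 4: the first $T$ rounds remove the shields.* While a decoy side meets $[0,\nu)$, it contains $[\nu,\gamma]$. A cut in this interval separates $x$ from the shield. By (F2), a live round makes such a cut blindly with probability at least

$$\frac pD\big(\gamma-\nu-2N^{-1.24}\big)\ge\frac{p\gamma}{2D}.$$

So the probability that the first $T$ rounds are live and some shield remains is at most $D\exp(-0.01\sqrt{\log N})=o(1)$.

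*Step 5: the next $T$ rounds exhaust the sample.* Once the shields are gone, the score on every decoy is $Z_w$. A live round has no target among its candidates with probability at least $1-2q/D\ge1/3$.

Choose an absolute $\theta_0>0$ with $C_1\theta_0^{c_1}\le1/2$, and fix one candidate in such a round. By Lemma 3(b), with probability at least $1/2$ its proposal is admissible and has $\hat Z\ge\theta_0\delta-N^{-0.64}$. The winner then has $Z\ge\theta_0\delta/2$. By Lemma 3(a), it has

$$u\ge u_0:=\big(\theta_0/(2C_1)\big)^4 .$$

Thus each of these live rounds multiplies the volume by at most $1-u_0$, with conditional probability at least $1/6$. By Azuma's inequality, the probability that all $T$ are live and fewer than $T/12$ do so is $o(1)$.

If at least $T/12$ do so, the volume is at most $\exp(-u_0T/12)$. Since $\log n\le50c_0T$, choosing $c_0<u_0/600$ makes this less than $1/n$, and the node is no longer large. Together with Step 3, this proves the lemma. □

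### 3.3 Matching theorem

The exponent $D/p$ cannot be increased beyond a constant factor, for any labeling of uniform attributes.

**Theorem 2.** *Let $X$ be uniform, let $\eta$ be arbitrary, and let $p=p_1p_2>0$. Let $g_0$ be a classifier that is constant on the cells cut out by $r\ge2$ axis-parallel hyperplanes. If $n\ge r^{150D/p}$ and $k=\lceil\sqrt n\rceil$, then BRF with any number of trees satisfies*

$$\mathbb E L(\mathrm{BRF})-L^*\le2\big(L(g_0)-L^*\big)+C/r .$$

*Proof.* Since $r\le n$, we may assume that $n$ is large. The sample of a tree is typical except with probability $C/n$, so fix a typical one.

Let $T=\lfloor\frac18\log_2n\rfloor$. There are fewer than $2^T$ nodes of depth below $T$. Those of volume below $4^{-T}$ therefore cover a volume of at most $2^{-T}$.

Every other node of depth below $T$ has volume at least $n^{-1/4}$, so all cuts in the middle half of a side are admissible. With probability at least $p/(2D)$, its first round makes such a cut blindly on attribute $j$. This multiplies that side by at most $3/4$. Hence the $j$-th side of the leaf of $X$ has expected length at most

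$$2^{-T}+\Big(1-\frac p{8D}\Big)^T\le Cn^{-p/(50D)}\le Cr^{-3}.$$

One of the hyperplanes can cross the leaf of $X$ only if $X$ is within $r^{-2}$ of it, or some side of the leaf exceeds $r^{-2}$. This has probability at most $C/r$. So the best classifier that is constant on the leaves has expected risk at most $L(g_0)+C/r$.

By Lemma 1, every leaf estimates its label mean to within $Cn^{-1/4}\sqrt{\log n}\le C/r$. The tree therefore also has expected risk at most $L(g_0)+C/r$.

Finally, the excess risk of a classifier is the integral of $|2\eta-1|$ over the set where it differs from the Bayes classifier. Wherever the forest differs from the Bayes classifier, at least half of its trees do. This gives the factor 2. □

A Breiman forest with $n_0$ points and at most $n_0$ trees uses at most $r=n_0^2$ hyperplanes. By Theorem 2, $n_0^{300D/p}$ points always let BRF match its excess risk, up to a factor of two and a vanishing term. Theorem 1 with $n_0=N^6$ shows that, for fixed $p$, an exponent of $c_0D/(6p)$ does not always suffice.

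## 4 Discussion

In this section we compare BRF with its two endpoints and relate the results to earlier work.

Regarding the endpoints, the Bayes classifier of $P_N$ uses at most $4N$ hyperplanes. Take $n=(4N)^{150D}$ and $k=\lceil\sqrt n\rceil$. The greedy forest, $p_1=p_2=0$, has risk $o(1)$ by Theorem 1(a). The purely random forest, $p_1=p_2=1$, has risk $o(1)$ by Theorem 2. Yet for every fixed $p\in(0,c_0/151)$, Theorem 1(b) shows that BRF is asymptotically no better than a constant classifier. Since the greedy endpoint also partitions its data points, this gap is caused by the coins.

Regarding the choice of $p$, letting it shrink with $n$ does not help over a wide range. Suppose $p_n\to0$ and $p_n\ge n^{-c_0/7}$, and take $N=\lfloor n^{1/6}\rfloor$ and $\alpha\le\alpha_0(D)$. Breiman's original forest has risk $o(1)$ on $P_N$, while BRF has risk at least $\alpha^2/2$. Some polynomial restriction is necessary: if $n(p_1+p_2)\to0$, a given tree sees no successful coin with probability tending to one.

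As for earlier negative results, it is well understood that purely random trees waste cuts on irrelevant attributes; see [Biau, 2012]. Bettinger *et al.* [2026] show that blind splitting leads to suboptimal rates. Other work gives distributions on which greedy trees or forests fail [Biau *et al.*, 2008; Ferreira, 2019; Blanc *et al.*, 2021; Tan *et al.*, 2024], or proves inconsistency of forest estimates at fixed node size [Chetverikov *et al.*, 2026]. To our knowledge, none shows that a small fraction of random cuts can break a greedy forest that would otherwise succeed, or determines the resulting exponent.

Several ingredients of the proofs are borrowed.

- Stripes that occupy a greedy tree appear in [Biau *et al.*, 2008], and distracting attributes appear in [Ferreira, 2019; Blanc *et al.*, 2021].
- End-cut preference goes back to [Breiman *et al.*, 1984]; see also [Cattaneo *et al.*, 2022].
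- Bounding the depth by the total impurity decrease is in the spirit of [Klusowski and Tian, 2024].
- The decoy signal is a truncated Weierstrass series, analyzed by a standard porosity argument.
- Theorem 2 is a quantitative form of the side-length argument in [Biau *et al.*, 2008; Wang *et al.*, 2016].

The main new ingredient is the shield, which greedy cuts preserve and random cuts destroy.

Lastly, these are worst-case statements about a family indexed by $N$. They contradict neither consistency on a fixed distribution nor the benchmark results of Wang *et al.* We have not optimized the constants, and the required $N$ is far beyond the reach of experiments. The cases $D<9$, and those in which exactly one of $p_1,p_2$ is zero, are not treated.

## 5 Conclusion

In this paper, we measured the gap between BRF and Breiman's forests by the sample size that BRF needs to catch up. For two classes, uniform attributes, $D\ge9$ and fixed $p_1p_2>0$, the worst case raises the sample size to a power of order $D/(p_1p_2)$. The lower bound holds for every leaf size and number of trees. The upper bound holds for a suitable leaf size, up to a factor of two in the excess risk. Small coin probabilities make BRF resemble Breiman's forests at each node, but they cannot guarantee comparable accuracy.
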